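\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Indirect Inference With (False) Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In Indirect Inference (I-I), constraints on the auxiliary model that hold at the pseudo-true value are known to add no information. We study what can be learned from the Kuhn-Tucker multipliers of constraints that fail there. For ARCH$(\infty)$ auxiliary models with a free decay rate and light-tailed data, the multipliers span all functions of the squared observations if and only if the lag coefficients satisfy no polynomial identity. For one six-parameter extension of GARCH(1,1), they span all functions of the data under every stationary law with a fractional moment, even if the constraints are confined to an arbitrarily small open set. This single misspecified auxiliary model therefore identifies every regular univariate structural model and attains its Cram\'er-Rao bound. In the opposite direction, no auxiliary model driven by a rational recursion, such as ARMA-GARCH of any order with any innovation density, is efficient for the log-normal stochastic volatility model, whatever constraints are imposed. The loss is strict in every direction and at every parameter value with positive persistence.
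\end{abstract}

\section{Introduction}

Indirect Inference (I-I), due to Smith (1993), Gourieroux, Monfort and Renault (1993) and Gallant and Tauchen (1996) (hereafter, GT), estimates a structural parameter $\theta$ by requiring an auxiliary model to look the same on observed and on simulated data. The auxiliary model may be wrong, but two things are asked of it:

\noindent(i) it must identify $\theta$, which is usually assumed rather than proved;

\noindent(ii) it should lose little information relative to maximum likelihood.

Calzolari, Fiorentini and Sentana (2004) (hereafter, CFS) allow the auxiliary parameters to be constrained, and match the Kuhn-Tucker (hereafter, KT) multipliers as well. Frazier and Renault (2020) (hereafter, FR) show that, if the pseudo-true value satisfies the constraints, this amounts asymptotically to unconstrained I-I. Such constraints help with neither (i) nor (ii). FR set aside constraints that the pseudo-true value violates, which we call false constraints.

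How much information can false constraints extract from a given auxiliary model? The established routes to efficiency all enlarge the model. GT require it to embed the structural model, while Gallant and Long (1997) and, for independent data, Nickl and P\"otscher (2010) let its dimension diverge. With latent dynamics, the score depends nonlinearly on the whole past, and it seems unlikely that a fixed model with a few parameters could reproduce it. We show that some fixed models can do so for all structural models at once, and that GARCH models cannot, even in their best-known application.

Our first contribution is to find auxiliary models that are \emph{complete}, meaning that linear combinations of their multipliers approximate every function of the present and the past in a norm that controls long-run variances. Theorem 1 gives a necessary and sufficient condition within a class of ARCH$(\infty)$ models, for light-tailed data. The usual applications of I-I have heavy tails, for which moment arguments are unavailable. Theorem 2 covers them: GARCH(1,1) with two additional parameters is complete under every stationary law with a fractional moment. Identification and full efficiency follow (Corollary 1 and Theorem 3), with one list of constraints that does not depend on the structural model.

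Our second contribution is an impossibility result. GARCH models are the customary auxiliary models for stochastic volatility, and they perform well in simulations (Andersen, Chung and S\o rensen, 1999; CFS; FR). Theorem 4 proves that they are never efficient for it. No fixed order, innovation density or collection of constraints removes the loss, and the same is true of every rational recursion.

Several ingredients have a history. That moment conditions are efficient when their closed span contains the score is well known; see Carrasco and Florens (2014). That $2d+1$ generic statistics identify $d$ parameters goes back to Whitney's embedding theorem, and is developed by Sontag (2002), Shalizi (2021) and Wieck-Sosa and Shalizi (2026), who work in the last two cases with random Fourier features. Section three adapts these ideas, and its new input is completeness. Stinchcombe and White (1998) construct complete families of functions of finitely many variables. For the infinite past, de Jong (1996) uses an infinite-dimensional index, and Bierens (1988) uses a finite-dimensional one but needs rational-valued data. Theorem 1 is a time series counterpart of the sharp Cram\'er-Wold theorem of Cuesta-Albertos, Fraiman and Ransford (2007). We know of no earlier version of Theorems 2 and 4.

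Section two introduces false constraints and states the completeness results. Section three draws the consequences for I-I. Section four treats stochastic volatility, including the impossibility result, and stable laws. Section five concludes. The proofs are in the appendix.

\section{False Constraints on the Auxiliary Model}

The data $y_1,\dots,y_T$ come from a real-valued strictly stationary process. The auxiliary criterion is $Q_T(\beta)=T^{-1}\sum_tq_t(\beta)$, $\beta\in\mathbf B$, and $Q_{TH}(\theta,\beta)$ is its average over $H$ paths simulated at $\theta$. If $\hat\beta^r_T$ is the constrained auxiliary estimator, then, as FR observe, the estimating equations of CFS can be written
\[
\frac{\partial Q_{TH}(\theta,\hat\beta^r_T)}{\partial\beta}-\frac{\partial Q_T(\hat\beta^r_T)}{\partial\beta}.
\]
To first order, the moment function being matched is $\partial q_t(b)/\partial\beta$, where $b$ is the limit of $\hat\beta^r_T$. True constraints leave $b$ at the unconstrained pseudo-true value. False constraints move it, and can move it anywhere: the equality constraint $\beta=b$, which CFS allow, has multiplier $-\partial Q_T(b)/\partial\beta$. Inequality constraints that bind at a vertex $b$ give the same statistic. Everything that constraints can extract is thus contained in the span of the auxiliary scores at all $b\in\mathbf B$.

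Our positive results concern the auxiliary models
\begin{equation}\label{aux}
y_t=\mu+\sqrt{h_t}\,\epsilon_t,\qquad h_t=\psi+\sum_{j\ge1}a_j(\beta)(y_{t-j}-\mu)^2,\qquad a_j(\beta)=\varphi\rho^jw_j(\gamma).
\end{equation}
Here $\beta=(\mu,\psi,\varphi,\rho,\gamma)$, with $\mu\in\R$, $\psi,\varphi>0$, $0<\rho<1$, and $\gamma$ in an arbitrary set. The lag shape satisfies $w_j(\gamma)\ge0$ and $\limsup_jw_j(\gamma)^{1/j}\le1$. The innovation is Student-t with a fixed number $\nu>0$ of degrees of freedom. We need only the multiplier attached to the intercept. Writing $x_j=(y_{-j}-\mu)^2$, its moment function is
\begin{equation}\label{f}
f_\beta:=\frac{\partial q_0(\beta)}{\partial\psi}=\frac{\nu}{2h_0}-\frac{\nu+1}{2(h_0+x_0/\nu)},
\end{equation}
which is bounded. We write $f_\beta^L$ for the version that keeps only the lags $j<L$.

\subsubsection*{Example 1: GARCH(1,1)}
This is the case $w_j=1$. The lag coefficients satisfy $a_1a_3=a_2^2$ for all $\beta$.

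\subsubsection*{Example 2: Power Law}
If $w_j=j^{-\kappa}$, the previous identity fails, but others remain, such as $a_1a_6^2=a_2^2a_9$.

\subsubsection*{Example 3: Shifted Power Law}
Let $w_j=(j+c)^{-\kappa}$, with $c>0$ and $\kappa\in\R$. Guyon and Lekeufack (2023) use this lag shape, without the factor $\rho^j$, to model volatility. We call \eqref{aux} with these weights the SPL model. Its parameter set $\mathbf B$ is an open subset of $\R^6$, and $\kappa=0$ gives GARCH(1,1).

\subsection{Complete Auxiliary Models}

Approximation in $L^2$ is too weak for our purpose, since it does not control long-run variances. Fix a stationary law $P$ and let $\F_L=\sigma(y_0,\dots,y_{1-L})$. Let $\V(P)$ be the space of functions for which the norm
\[
\|f\|_*=\inf\Big\{\sum_{L\ge1}\sqrt L\,\|g_L\|_4:\ f=\sum_{L\ge1}g_L,\ g_L\in L^4(\F_L,P)\Big\}
\]
is finite. Functions of finitely many lags are dense in $\V(P)$. Let $\V^e(P)$ be the closure of those that depend only on the squares $y_t^2$. If $E|y_0|^\varepsilon<\infty$ for some $\varepsilon>0$, we say that $P$ has a fractional moment, and then $f_\beta\in\V(P)$.

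The model \eqref{aux} is \emph{complete} under $P$ if the $f_\beta$ span a dense subspace of $\V(P)$. It is \emph{complete for squares} if the $f_\beta$ with $\mu=0$ span a dense subspace of $\V^e(P)$.

\medskip
\noindent\textbf{Theorem 1:} For the model \eqref{aux}, the following are equivalent.

\noindent(i) There is no nonzero polynomial $\mathsf P$, in any number $k$ of variables, such that $\mathsf P(a_1(\beta),\dots,a_k(\beta))=0$ for all $\beta$.

\noindent(ii) The model is complete for squares under every stationary $P$ with $E\exp(\varepsilon y_0^2)<\infty$ for some $\varepsilon>0$.

\noindent(iii) The model is complete for squares under Gaussian white noise.

\noindent When they hold, the model is also complete under every $P$ in (ii).\hfill$\square$
\medskip

Completeness is therefore unrelated to goodness of fit. Examples 1 and 2 are not complete for squares, while the next result shows that Example 3 is.

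\subsection{Completeness With Heavy Tails}

The proof of Theorem 1 recovers a measure from its moments. This cannot work for stable laws, or for log-normal tails. For the SPL model a different argument is available, and it also shows that almost any set of constraints will do.

\medskip
\noindent\textbf{Theorem 2:} Consider the SPL model, and let $P$ be any stationary law with a fractional moment.

\noindent(i) Let $\Lambda$ be a nonzero continuous linear functional on $\V(P)$. For each $\rho$, the function $(\mu,\psi,\varphi,c,\kappa)\mapsto\Lambda(f_\beta)$ is infinitely differentiable and has no zero of infinite order.

\noindent(ii) If the closure of $\mathcal S$ in $\mathbf B$ has positive Lebesgue measure, then $\{f_b:b\in\mathcal S\}$ spans a dense subspace of $\V(P)$.

\noindent The same statements hold in $\V^e(P)$ for the five-parameter model with $\mu=0$.\hfill$\square$
\medskip

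In particular, two different stationary laws with fractional moments have different population multipliers under almost every constraint $\beta=b$, even if the laws agree on all blocks of a million consecutive observations. The set $\mathcal S$ may be any neighborhood of a GARCH(1,1) parameter value.

The idea is to give the shift $c$ complex values. When $c$ travels once around the point $-j$, the coefficient $a_j$ is multiplied by $e^{-2\pi i\kappa}$, and all other coefficients return to their initial values. A single parameter can thus move each lag separately. For small $\kappa$, this can be done while the coefficients keep positive real parts, so that all functions involved stay bounded.

\section{Indirect Inference With False Constraints}

Let $\Theta\subset\R^{d_\theta}$ be compact, and contained in a bounded open convex set $\Theta^\circ$ on which the structural laws $P_\theta$ are defined. Our assumptions concern only the structural model. The bounds in the first two are uniform over $\Theta^\circ$.

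\medskip
\noindent\textbf{Assumption A0:} $P_\theta$ is stationary, $E_\theta|y_0|^\varepsilon\le C$, and the strong mixing coefficient at lag $n$ is at most $Ce^{-\eta n}$, for some $\varepsilon,\eta>0$.

\medskip
\noindent\textbf{Assumption A1:} The vector $(y_{1-L},\dots,y_0)$ has a positive density $p_L(\cdot;\theta)$ with respect to a $\sigma$-finite measure, twice continuously differentiable in $\theta$. With $S_L=\nabla_\theta\log p_L$, we have $\|S_L\|_4\le C\sqrt L$ and $\|\nabla^2_\theta\log p_L\|_2\le CL$.

\medskip
\noindent\textbf{Assumption A2:} (i) The map $\theta\mapsto P_\theta$ is injective on $\Theta$. (ii) At the true value $\theta^0\in\Theta$, $\Var(S_L)$ is nonsingular for some $L$.

\subsection{The Information in an Auxiliary Model}

Let $\tau$ be the time shift, $\bar f_T=T^{-1}\sum_{t=1}^Tf\circ\tau^t$, and let $S_{1:T}=S_T\circ\tau^T$ be the score of the sample.

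\medskip
\noindent\textbf{Proposition 1:} Under \textbf{A0-A1}, for each $\theta$ and $f\in\V(P_\theta)$, the limits
\[
\sigma^2(f)=\lim T\Var(\bar f_T),\qquad\Gamma(f)=\lim\Cov(\bar f_T,S_{1:T}),\qquad\mathcal I(\theta)=\lim T^{-1}\Var(S_T)
\]
exist, and $\sigma(f)+|\Gamma(f)|\le C\|f\|_*$. Moreover, for every $u\in\R^{d_\theta}$,
\begin{equation}\label{var}
u'\mathcal I(\theta)u=\sup_{f\in\V(P_\theta)}\mathcal J_u(f),\qquad\text{where }\mathcal J_u(f)=2u'\Gamma(f)-\sigma^2(f).
\end{equation}
Under \textbf{A2}(ii), $\mathcal I(\theta^0)$ is positive definite.\hfill$\square$
\medskip

The Cram\'er-Rao bound is $\mathcal I(\theta)^{-1}$. For a linear subspace $\mathcal G\subset\V(P_\theta)$, define the matrix $\mathcal I_{\mathcal G}$ by $u'\mathcal I_{\mathcal G}u=\sup_{f\in\mathcal G}\mathcal J_u(f)$. If $\mathcal G$ is spanned by finitely many moment functions with Jacobian $G$ and nonsingular long-run variance $\Sigma$, then $\mathcal I_{\mathcal G}=G'\Sigma^{-1}G$, the inverse variance of optimally weighted I-I with $H=\infty$. If $\mathcal G$ is spanned by all the auxiliary scores, $\mathcal I_{\mathcal G}$ is the supremum of this quantity over all finite collections of constraints. For a complete model it equals $\mathcal I(\theta)$.

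\subsection{Identification and Efficient Estimation}

In the rest of this section the auxiliary model is SPL. We impose the constraints $\beta=b_1,\dots,\beta=b_K$ in turn. Up to sign, the observed intercept multipliers and their binding function are
\[
\hat m_k=\frac1T\sum_{t=1}^Tf^t_{b_k}\circ\tau^t,\qquad m_k(\theta)=E_\theta f_{b_k},\qquad k=1,\dots,K.
\]
The statistic $\hat m$ uses only $y_1,\dots,y_T$ and requires no optimization. As in CFS, we take $H=\infty$, so that expectations under $P_\theta$ are treated as known.

\medskip
\noindent\textbf{Corollary 1:} Assume \textbf{A0}, \textbf{A1} and \textbf{A2}(i).

\noindent(i) If $K>2d_\theta$, then $m$ is injective on $\Theta$ for almost every $(b_1,\dots,b_K)$.

\noindent(ii) Let $P\notin\{P_\theta:\theta\in\Theta\}$ be stationary with a fractional moment. If $K>d_\theta$, then for almost every $(b_1,\dots,b_K)$ no $\theta\in\Theta$ satisfies $m_k(\theta)=E_Pf_{b_k}$ for all $k$.\hfill$\square$
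\medskip

The order condition $d_\beta\ge d_\theta$ plays no role here. Part (ii) says that any given misspecification of the structural model shows up in the overidentifying restrictions.

For efficiency, fix a sequence $b_1,b_2,\dots$ whose closure is a compact subset of $\mathbf B$ of positive measure. Let $G(\theta)=\partial m(\theta)/\partial\theta'$, and let $\Sigma(\theta)$ be the long-run variance of $(f_{b_1},\dots,f_{b_K})$. Define
\begin{align*}
\tilde\theta_T&\in\arg\min_{\theta\in\Theta}\sum_{k\le K}k^{-2}\{\hat m_k-m_k(\theta)\}^2,\qquad A(\theta)=\{\Sigma(\theta)+K^{-1}\mathrm{Id}\}^{-1}G(\theta),\\
\hat\theta_T&=\tilde\theta_T+\{A(\tilde\theta_T)'G(\tilde\theta_T)\}^{-1}A(\tilde\theta_T)'\{\hat m-m(\tilde\theta_T)\},
\end{align*}
with $\hat\theta_T=\tilde\theta_T$ if the inverse does not exist. The ridge term follows Carrasco and Florens (2000).

\medskip
\noindent\textbf{Theorem 3:} Assume \textbf{A0-A2}, $K\to\infty$ and $K=o(T^{1/12})$. Under any sequence of true values $\theta_T=\theta^0+O(T^{-1/2})$,
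\[
\sqrt T(\hat\theta_T-\theta_T)\to_d N\big(0,\mathcal I(\theta^0)^{-1}\big).
\]
\hfill$\square$

The auxiliary model, the constraints and the sequence $K$ can all be chosen before the structural model is specified.

\section{Illustrative Examples}

\subsection{Stochastic Volatility}

The leading example of CFS and FR is
\begin{equation}\label{sv}
y_t=e^{v_t/2}e_t,\qquad v_t=\alpha+\delta v_{t-1}+\sigma_ve'_t,\qquad\theta=(\alpha,\delta,\sigma_v)',
\end{equation}
where $0<\delta<1$, $\sigma_v>0$, and the $e_t,e'_t$ are independent standard normal.

The assumptions hold when $\Theta^\circ$ is relatively compact in this parameter set. The Gaussian autoregression has maximal correlation $\delta^n$ at lag $n$, and $y_t$ has all moments, which gives \textbf{A0}. The score $U$ of the latent path is a sum of martingale differences with bounded fourth moments. Hence \textbf{A1} follows from $S_L=E[U|y]$ and $\nabla^2\log p_L=E[\nabla U|y]+\Var(U|y)$. Finally, the mean and the first two autocovariances of $\log y_t^2$ form a smooth reparametrization of $\theta$, which gives \textbf{A2} with $L=3$.

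Theorem 3 thus makes the SPL model efficient for \eqref{sv}. Since $S_L$ depends only on the squares, this remains true with $\mu=0$. We now show that the usual auxiliary models fall short.

\subsubsection{Rational Auxiliary Models}

Let $q_t(\beta)=q(y_t,y_{t-1},\dots;\beta)$ with $\beta$ in an open set. Suppose that $q_t$ and $\partial q_t/\partial\beta$ are jointly continuous in $\beta$ and any finitely many observations. Scores at boundary points, defined by continuity, are allowed.

Call the model \emph{rational} if there are integers $r,n$ and, for each $k$, a rational map $R_k:\R^k\times\R^n\to\R^r$ with the following property. For every $t>k$, every $\beta$, and almost every value of the other observations,
\[
q_t(\beta)=g\big(R_k(y_1,\dots,y_k;w)\big)\quad\text{for }(y_1,\dots,y_k)\in(0,\infty)^k,
\]
for some continuous $g$ and some $w\in\R^n$ at which the denominator of $R_k$ has no zero on $(0,\infty)^k$. Both $g$ and $w$ may depend on $t$, $\beta$ and the other observations.

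This covers every model $q_t=\ell(y_t,z_t;\beta)$ whose state follows a continuous recursion $z_{t+1}=F_\beta(z_t,y_t)$ that is rational of bounded degree for $y_t>0$, with nonvanishing denominator. Take $R_k=z_{k+1}$, and let $w$ collect $z_1$ and the coefficients of $F_\beta$. Examples are ARMA-GARCH of any order, zero-mean threshold GARCH, Beta-t-GARCH (Harvey, 2013), and semi-nonparametric densities with a GARCH leading term and a fixed number of lags. FIGARCH$(0,d,0)$ is rational too, because the ratio of successive lag coefficients is $(j-d)/(j+1)$.

\subsubsection{The Efficiency Gap}

\noindent\textbf{Theorem 4:} Let the data follow \eqref{sv} and let the auxiliary model be rational. For every $\theta$ and $u\ne0$ there is $\eta>0$ such that, for all large $T$,
\[
\Var_\theta\big(u'S_{1:T}-X\big)\ge\eta T
\]
for every square-integrable finite linear combination $X$ of the auxiliary scores $\partial q_t(b)/\partial\beta_i$, over all $t$, $b$ and $i$. Consequently, if $\mathcal G$ consists of the linear combinations of the $\partial q_0(b)/\partial\beta_i$ that lie in $\V(P_\theta)$, then
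\[
\mathcal I(\theta)-\mathcal I_{\mathcal G}(\theta)\quad\text{is positive definite.}
\]
\hfill$\square$

The constant depends on the auxiliary model only through the maps $R_k$. The gap therefore survives pooling over all innovation densities, or letting the degree of a semi-nonparametric density diverge with the recursion and the lags held fixed.

The proof compares differential equations. All the criterion functions of a rational model solve one linear partial differential equation in the observations, with polynomial coefficients. The stochastic volatility score solves no such equation, because its Taylor coefficients at $y=0$ come from log-normal cumulants, which grow too fast. Most of the work lies in converting this local fact into a loss of order $T$.

\subsection{$\alpha$-Stable Model}

Let the data be independent and stable, with index in $(1,2)$ and skewness in $(-1,1)$. By the tail expansions in DuMouchel (1973), the first two parameter derivatives of the log-density are bounded by powers of $\log(2+|y|)$, locally uniformly in $\theta$. Hence \textbf{A0-A2} hold on compact parameter sets. Theorem 1 does not apply, but Theorems 2 and 3 do. Garcia, Renault and Veredas (2011) match the multiplier of one binding constraint in this model. Theorem 3 shows that multipliers alone, in sufficient number, reach the efficiency of maximum likelihood.

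\section{Conclusion}

True constraints add nothing to I-I, while false constraints can supply all the missing information. Whether they do depends on algebraic properties of the auxiliary model. One six-parameter model serves for every regular univariate structural model, whereas no rational model is efficient for stochastic volatility.

These are first-order results. We give no bound on the number of constraints needed to approach efficiency, which may be large, and no numerical value for the gap in Theorem 4, which may be small. Models with transcendental recursions, such as EGARCH, are not classified by our theorems.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Andersen, T. G., H.-J. Chung and B. E. S\o rensen (1999). Efficient method of moments estimation of a stochastic volatility model: a Monte Carlo study. \emph{J. Econometrics} 91.

Bierens, H. J. (1988). ARMA memory index modeling of economic time series. \emph{Econometric Theory} 4.

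Calzolari, G., G. Fiorentini and E. Sentana (2004). Constrained indirect estimation. \emph{Rev. Econ. Stud.} 71.

Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16.

Carrasco, M. and J.-P. Florens (2014). On the asymptotic efficiency of GMM. \emph{Econometric Theory} 30.

Cuesta-Albertos, J. A., R. Fraiman and T. Ransford (2007). A sharp form of the Cram\'er-Wold theorem. \emph{J. Theoret. Probab.} 20.

de Jong, R. M. (1996). The Bierens test under data dependence. \emph{J. Econometrics} 72.

DuMouchel, W. H. (1973). On the asymptotic normality of the maximum-likelihood estimate when sampling from a stable distribution. \emph{Ann. Statist.} 1.

Frazier, D. T. and E. Renault (2020). Indirect inference with(out) constraints. \emph{Quant. Econ.} 11; arXiv:1607.06163.

Gallant, A. R. and J. R. Long (1997). Estimating stochastic differential equations efficiently by minimum chi-squared. \emph{Biometrika} 84.

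Gallant, A. R. and G. Tauchen (1996). Which moments to match? \emph{Econometric Theory} 12.

Garcia, R., E. Renault and D. Veredas (2011). Estimation of stable distributions by indirect inference. \emph{J. Econometrics} 161.

Gourieroux, C., A. Monfort and E. Renault (1993). Indirect inference. \emph{J. Appl. Econometrics} 8.

Guyon, J. and J. Lekeufack (2023). Volatility is (mostly) path-dependent. \emph{Quant. Finance} 23.

Harvey, A. C. (2013). \emph{Dynamic Models for Volatility and Heavy Tails}. Cambridge University Press.

Nickl, R. and B. M. P\"otscher (2010). Efficient simulation-based minimum distance estimation and indirect inference. \emph{Math. Methods Statist.} 19.

Ostrowski, A. (1920). \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Math. Z.} 8.

Shalizi, C. R. (2021). A note on simulation-based inference by matching random features. arXiv:2111.09220.

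Smith, A. A. (1993). Estimating nonlinear time-series models using simulated vector autoregressions. \emph{J. Appl. Econometrics} 8.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12.

Stinchcombe, M. B. and H. White (1998). Consistent specification testing with nuisance parameters present only under the alternative. \emph{Econometric Theory} 14.

Wieck-Sosa, M. and C. R. Shalizi (2026). Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035.
\par}

\appendix
\section{Proofs of Main Results}

The positive constants $C$ and $\eta$ may change from line to line. A continuous linear functional $\Lambda$ on $\V(P)$ is extended to complex functions by linearity. On $L^4(\F_L)$ it is integration against a finite signed measure $\Lambda_L$ on $\R^L$, whose density lies in $L^{4/3}(P)$.

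Two facts are used repeatedly. First, if $E|y_0|^\varepsilon<\infty$ with $\varepsilon\le1$, then
\begin{equation}\label{frac}
\|\min\{1,s(1+y_0^2)\}\|_4\le Cs^{\varepsilon/8},\qquad s>0.
\end{equation}
Second, $\F_L$-measurable functions $g^L$ with $\|g^{L+1}-g^L\|_4\le Ce^{-\eta L}$ converge in $\V(P)$, at a geometric rate that depends only on $C$ and $\eta$. In particular $f_\beta^L\to f_\beta$ in $\V(P)$.

\medskip
\noindent\textbf{Lemma 1:} Let $P$ have a fractional moment. For given $C$ and $\rho_1<1$, let $\mathcal Z$ be the set of complex sequences with $\re z_j\ge0$ and $|z_j|\le C\rho_1^j$. Put $\Phi_\mu(z)=\Lambda(\exp\{-\sum_{j\ge0}z_jx_j\})$.

\noindent(a) $\Phi_\mu$ is continuous on $\mathcal Z$ under coordinatewise convergence. It is holomorphic along any family in $\mathcal Z$ whose coordinates are holomorphic with positive real parts.

\noindent(b) Fix $(\mu,\rho,\gamma)$. If $\Lambda(f_\beta)=0$ for all $\psi,\varphi>0$, then $\Phi_\mu(z_0,(a\rho^jw_j(\gamma))_{j\ge1})=0$ for all $z_0,a>0$.

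\noindent(c) If the image of $\Lambda_L$ under $(x_0,\dots,x_{L-1})$ is zero for all $L$ and $\mu$, then $\Lambda=0$.

\begin{proof}[Proof of Lemma 1]
(a) Adding the term $j=L$ changes the exponential by at most $\min\{2,|z_L|x_L\}$. By \eqref{frac}, $\Phi_\mu$ is the uniform limit on $\mathcal Z$ of the Laplace transforms $\int\exp\{-\sum_{j<L}z_jx_j\}d\Lambda_L$, which have both properties.

(b) Let $R=\sum_{j\ge1}\rho^jw_j(\gamma)x_j$. By \eqref{f},
\[
2\Lambda(f_\beta)=\int_0^\infty e^{-s\psi}k(s)\,ds,\qquad k(s)=\Lambda\big(e^{-s\varphi R}\{\nu-(\nu+1)e^{-sx_0/\nu}\}\big).
\]
Indeed, for the truncations at lag $L$ this is Fubini's theorem. By \eqref{frac}, the truncated $k(s)$ are bounded by $C(1+s)$ uniformly in $L$, so we may pass to the limit. As $k$ is continuous, uniqueness of the Laplace transform gives $k(s)=0$ for all $s,\varphi>0$. Taking $\varphi=a/s$ and $s\to0$ gives $\Lambda(e^{-aR})=0$. Substituting back gives $\Lambda(e^{-aR-sx_0/\nu})=0$.

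(c) The product $\prod_{j<L}\cos\{t_j(y_{-j}-\mu)\}$ is a bounded function of the $x_j$. Hence the Fourier transform $\hat\Lambda_L$ satisfies
\[
\sum_{\varsigma\in\{-1,1\}^L}e^{-i\mu\varsigma't}\,\hat\Lambda_L(\varsigma_0t_0,\dots,\varsigma_{L-1}t_{L-1})=0\quad\text{for all }\mu.
\]
For a dense set of $t$, the numbers $\varsigma't$ are distinct, and then $\hat\Lambda_L(t)=0$. So $\Lambda_L=0$ for all $L$, and $\Lambda=0$ by density.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Assume (i), and let $P$ be as in (ii). Fix $\mu$, and let $\Lambda$ annihilate all $f_\beta$ with this $\mu$. By Lemma 1(b), $\Lambda(e^{-z_0x_0-aR})=0$ for $z_0,a>0$. All moments are finite. Hence, for fixed $l$ and $n$, the increments between successive truncations of $x_0^lR^ne^{-z_0x_0-aR}$ decay geometrically in $L^4$, uniformly over $(z_0,a)\in[0,1]^2$. We may therefore differentiate at the origin, and obtain $\Lambda(x_0^lR^n)=0$ for all $l,n\ge0$.

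Expanding $R^n$ gives a power series in $\rho$ that converges absolutely in $\V(P)$ for $\rho<1$. Its coefficients must be annihilated by $\Lambda$. Multiplying the coefficient of $\rho^N$ by $\varphi^n\rho^N$, we get
\[
\sum_{A:\ \sum_jA_j=n,\ \sum_jjA_j=N}\frac{n!}{A!}\,\Lambda\Big(x_0^l\prod_{j\ge1}x_j^{A_j}\Big)\prod_{j\ge1}a_j(\beta)^{A_j}=0\quad\text{for all }\beta.
\]
The sum is finite, so by (i) $\Lambda$ annihilates every monomial in the $x_j$. By H\"older's inequality, $\exp(\eta\sum_{j<L}x_j)$ is $|\Lambda_L|$-integrable for small $\eta$. The image of $\Lambda_L$ under $(x_0,\dots,x_{L-1})$ is thus determined by its moments, and is zero. With $\mu=0$, the Hahn-Banach theorem gives (ii). With all $\mu$, Lemma 1(c) gives the last assertion.

Clearly (ii) implies (iii). Suppose that (i) fails. Since $\varphi$ is free, we may take $\mathsf P$ homogeneous. With $\mu=0$, $f_\beta$ depends on $(x_1,\dots,x_k)$ smoothly and only through $\sum_{j\le k}a_jx_j$, so $\mathsf P(\partial_x)f_\beta=0$. Under Gaussian white noise, $(x_1,\dots,x_k)$ has a positive smooth density $p$ on $(0,\infty)^k$ and is independent of the other $x_j$. Take a nonzero smooth $\chi$ with compact support in $(0,\infty)^k$, and set $\zeta=\mathsf P(-\partial_x)\chi/p$. Then $\zeta$ is bounded, and $\zeta\ne0$, as one sees from the Fourier transform of $\chi$. Integration by parts gives $E[\zeta f_\beta]=0$ for all $\beta$. So $\zeta\in\V^e(P)$ is not in the closed span, and (iii) fails.
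\end{proof}

\begin{proof}[Proof of Theorem 2]
\emph{Step 1: quasi-analyticity.} Let $b$ range over a compact subset of $\mathbf B$. Keeping $\rho$ real, let $\mathcal D_L$ be the complex polydisc around $b$ with radius $r$ in $(\mu,\psi,\varphi,c)$ and radius $r/\log(L+3)$ in $\kappa$. We have
\[
\arg a_j=\arg\varphi-\re\kappa\,\arg(j+c)-\operatorname{Im}\kappa\,\log|j+c|.
\]
For small $r$, it follows that $|\arg a_j|\le\pi/4$ and $|a_j|\le C\rho_1^j$ on $\mathcal D_L$ for all $j\le L$, where $\rho_1<1$. With $s=y_{-j}-\re\mu$,
\[
\re(a_jx_j)\ge|a_j|\big(s^2/\sqrt2-2r|s|-r^2\big)\ge-3r^2|a_j|.
\]
Also $\re x_0\ge-r^2$. For small $r$, the denominators in $f_\beta^L$ and $f_\beta^{L+1}$ thus have real parts bounded away from zero. Both functions are holomorphic on $\mathcal D_L$, and
\begin{equation}\label{incr}
\sup_{\mathcal D_L}|f_\beta^{L+1}-f_\beta^L|\le C\min\{1,\rho_1^L(1+y_{-L}^2)\},\qquad L\ge0,
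\end{equation}
where $f_\beta^0=0$. By \eqref{frac}, the $L$-th term of $\Lambda(f_\beta)=\sum_L\Lambda(f_\beta^{L+1}-f_\beta^L)$ is holomorphic and bounded by $Ce^{-\eta L}$ on $\mathcal D_L$. By Cauchy's estimates, $\Lambda(f_\beta)$ is smooth in the five variables, with derivatives of order $k$ bounded by
\[
Ck!\,r^{-k}\sum_L\{\log(L+3)\}^ke^{-\eta L}\le C^{k+1}k!\,\{\log(k+3)\}^k.
\]
Here we used $\{\log(L+3)\}^k\le\{\log(k+3)\}^ke^{L/\log(k+3)}$, which follows from $\log(L+3)\le\log(k+3)+L/(k+3)$, and absorbed small $k$ into the constant. The series also shows that $\Lambda(f_\beta)$ is continuous on $\mathbf B$.

Denjoy's theorem, a case of the Denjoy-Carleman theorem, states that a function on an interval with such derivative bounds vanishes identically if it has a zero of infinite order. We apply it along segments. If, for some $\rho$, $\Lambda(f_\beta)$ has a zero of infinite order, it then vanishes for all $(\mu,\psi,\varphi,c,\kappa)$. We show that this forces $\Lambda=0$.

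\emph{Step 2: continuation in $c$.} Fix $\mu$ and $z_0,a>0$. By Lemma 1(b),
\begin{equation}\label{van}
\Phi_\mu\big(z_0,(a\rho^j(j+c)^{-\kappa})_{j\ge1}\big)=0\qquad\text{for all }c>0,\ \kappa\in\R.
\end{equation}
Fix $L$. For each $j\le L$, choose a smooth loop in $\mathbb C\setminus\{-1,-2,\dots\}$, based at $c=1$, with winding number one around $-j$ and zero around the other excluded points. Along any of these $L$ loops, the total variation of $\arg(k+c)$ is at most a constant $M$, uniformly in $k\ge1$.

Given $t\in[-1,1]^L$ and an integer $N$, put $\kappa=1/(2\pi N)$ and $n_j=\lfloor Nt_j\rfloor$. Let $c$ run $n_1$ times through the first loop, then $n_2$ times through the second, and so on, with negative numbers meaning reversed orientation. Along the whole path, the continuous branches satisfy
\[
|\kappa\arg(k+c)|\le1+\frac{M}{2\pi N}\quad\text{for all }k\ge1.
\]
For large $N$ this is below $\pi/2$. The coefficients $a\rho^k(k+c)^{-\kappa}$ therefore have positive real parts and moduli at most $C\rho^k$, on the path and on small discs around its points. By Lemma 1(a), the left side of \eqref{van} continues analytically along the path. It vanishes near the starting point, and so it vanishes at the end. There the $j$-th coefficient is $a\rho^j(j+1)^{-\kappa}e^{-in_j/N}$ for $j\le L$, and $a\rho^j(j+1)^{-\kappa}$ for $j>L$. Letting $N\to\infty$,
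\[
\Phi_\mu\big(z_0,\ a\rho e^{-it_1},\dots,a\rho^Le^{-it_L},\ (a\rho^j)_{j>L}\big)=0\qquad\text{for all }t\in[-1,1]^L.
\]
The identity theorem, applied to one variable at a time, gives $\Phi_\mu(z_0,z_1,\dots,z_L,(a\rho^j)_{j>L})=0$ for all $z_1,\dots,z_L>0$. Now let $a\to0$. The image of $\Lambda_{L+1}$ under $(x_0,\dots,x_L)$ has zero Laplace transform, and is zero. Lemma 1(c) gives $\Lambda=0$, which proves (i).

\emph{Step 3: density.} At a zero of finite order, some derivative (possibly of order zero) vanishes and has a nonzero gradient. For $\Lambda\ne0$ and fixed $\rho$, the zeros of $\Lambda(f_\beta)$ thus lie in countably many hypersurfaces. By Fubini's theorem, the zero set is a closed null subset of $\mathbf B$, so it cannot contain $\mathcal S$. The Hahn-Banach theorem gives (ii).

If $\mu$ is fixed at zero, extend $\Lambda$ from $\V^e(P)$ to $\V(P)$ and stop before Lemma 1(c). At that point $\Lambda$ has been shown to vanish on $\V^e(P)$.
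\end{proof}

\begin{proof}[Proof of Proposition 1]
Let $g$ be $\F_L$-measurable with $\sup_\theta\|g\|_2\le1$. By \textbf{A1}, $\|\nabla^2p_L/p_L\|_2\le CL$. Integrating along segments and using Fubini's theorem, we find that
\begin{equation}\label{diff}
\nabla E_\theta g=E_\theta[gS_L],\quad\text{which is bounded by }C\sqrt L\text{ and is }CL\text{-Lipschitz}.
\end{equation}
Applied to bounded $g$, this shows that scores have mean zero, and that the conditional expectation of $S_{1:T}$ given a block of observations is the score of that block.

For $g\in L^4(\F_L)$, Davydov's covariance inequality and \textbf{A0} give $T\Var(\bar g_T)\le CL\|g\|_4^2$. The limit $\sigma^2(g)$ exists, and $\Gamma(g)=E[gS_L]$. By the triangle and Cauchy-Schwarz inequalities, $\{T\Var(\bar f_T)\}^{1/2}$ and $|\Cov(\bar f_T,S_{1:T})|$ are at most $C\|f\|_*$ for all $f$ and $T$. By density, both limits exist on $\V(P_\theta)$.

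Expanding $\Var(u'S_{1:T}-T\bar f_T)\ge0$ gives $\mathcal J_u(f)\le\liminf T^{-1}\Var(u'S_T)$. Conversely, let $L'=L+\lceil\sqrt L\rceil$, and split the dates into residue classes modulo $L'$. Within a class, the shifts of $S_L$ depend on blocks at least $\sqrt L$ apart, so their autocovariances sum to $O(Le^{-\eta\sqrt L})$. The triangle inequality over the classes gives $\sigma^2(u'S_L)\le L'\{\Var(u'S_L)+o(1)\}$. Hence
\[
\mathcal J_u(u'S_L/L')\ge\Var(u'S_L)/L'-o(1).
\]
So $\sup_f\mathcal J_u(f)\ge\limsup L^{-1}\Var(u'S_L)$. This proves that $\mathcal I(\theta)$ exists and satisfies \eqref{var}. If $\Var(u'S_L)>0$, then $\mathcal J_u$ is positive at small positive multiples of $u'S_L$.
\end{proof}

\noindent\textbf{Lemma 2:} Under \textbf{A0-A1}, the following hold uniformly over $\theta\in\Theta^\circ$ and over $b,b'$ in a compact subset of $\mathbf B$.

\noindent(a) $\nabla_\theta E_\theta f_b=\Gamma(f_b)$ is bounded and Lipschitz in $\theta$. For fixed $\rho$, every derivative of $E_\theta f_b$ in the other five auxiliary parameters is jointly $C^1$ in these parameters and $\theta$.

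\noindent(b) $|\Cov_\theta(f_b,f_{b'}\circ\tau^n)|\le Ce^{-\eta|n|}$, and the sum over $n$ is H\"older continuous of order $1/2$ in $\theta$.

\noindent(c) $\|\sum_{t\le T}(f_b^t-f_b)\circ\tau^t\|_2\le C$.

\begin{proof}[Proof of Lemma 2]
By \eqref{frac}, \eqref{incr} and Cauchy's estimates, $f_b^{L+1}-f_b^L$ and each of its derivatives in the five parameters have $L^4$ norms of order $e^{-\eta L}$. This gives (c), and summing \eqref{diff} over $L$ gives (a). The covariance bound follows by truncating at lag $|n|/2$ and using \textbf{A0}. Applying \eqref{diff} to the increments of the bounded products $f_b^L\cdot f_{b'}^L\circ\tau^n$ shows that the covariance at lag $n$ is $C(1+|n|)$-Lipschitz in $\theta$. The geometric mean of the two bounds is summable, which gives the H\"older property.
\end{proof}

\begin{proof}[Proof of Corollary 1]
If $P\ne P'$ are stationary with fractional moments, $E_P-E_{P'}$ is a nonzero continuous functional on $\V((P+P')/2)$, so Theorem 2(i) applies to it. In case (i), let $\vartheta=(\theta,\theta')\in\Theta^2$ with $\theta\ne\theta'$, and $F(\vartheta,b)=E_\theta f_b-E_{\theta'}f_b$. In case (ii), let $\vartheta=\theta\in\Theta$ and $F(\vartheta,b)=E_\theta f_b-E_Pf_b$.

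Fix $\rho_1,\dots,\rho_K$, and suppose that $F(\vartheta,b_k)=0$ for all $k$. Then for each $k$, some derivative $\partial_b^{A_k}F(\vartheta,b_k)$ vanishes and has a nonzero gradient in $b_k$. For given multi-indices $A_1,\dots,A_K$, these conditions define a $C^1$ manifold of dimension $\dim\vartheta+5K-K<5K$, by Lemma 2(a). Its projection on the $5K$ free coordinates of $(b_1,\dots,b_K)$ is null, and there are countably many choices of multi-indices. The exceptional set is $\sigma$-compact, so we may integrate over the $\rho_k$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Quantities without an argument are evaluated at $\theta^0$. Put $Z=\sqrt T\{\hat m-m(\theta_T)\}$. By Lemma 2, each entry of $E_{\theta_T}ZZ'-\Sigma$ is $O(T^{-1/4})$, uniformly. In particular $|Z|=O_P(\sqrt K)$.

\emph{The preliminary estimator.} For $u\ne0$, the functional $u'\Gamma$ is nonzero by \textbf{A2}(ii). By Theorem 2(ii), finitely many of the vectors $\Gamma(f_{b_k})$ therefore span $\R^{d_\theta}$. By the same theorem and \textbf{A2}(i), each $\theta\ne\theta^0$ is separated from $\theta^0$ by some $m_k$. Compactness gives $K_0$ such that $\sum_{k\le K_0}\{m_k(\theta)-m_k(\theta^0)\}^2\ge\eta|\theta-\theta^0|^2$ on $\Theta$. The criterion defining $\tilde\theta_T$ is $O_P(1/T)$ at $\theta^0$. Hence $\tilde\theta_T-\theta^0=O_P(T^{-1/2})$.

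\emph{The weights.} For $a\in\R^K$, write $f[a]=\sum_ka_kf_{b_k}$. Then
\[
u'A'Gu=\max_a\big\{\mathcal J_u(f[a])-|a|^2/K\big\},
\]
with the maximum at $a=Au$. Theorem 2(ii) and Proposition 1 give $A'G\to\mathcal I$. Since
\[
u'A'Gu+|Au|^2/K=\mathcal J_u(f[Au])\le u'\mathcal Iu,
\]
we also have $\|A\|=o(\sqrt K)$ and $\mathcal J_u(f[Au])\to u'\mathcal Iu$. By Lemma 2,
\[
\|A(\tilde\theta_T)-A\|\le K\big\{\|G(\tilde\theta_T)-G\|+\|\Sigma(\tilde\theta_T)-\Sigma\|\,\|A\|\big\}=O_P(K^{5/2}T^{-1/4})=o_P(K^{-1/2}).
\]
It follows that $A(\tilde\theta_T)'G(\tilde\theta_T)\to_P\mathcal I$. Moreover $m(\theta_T)-m(\tilde\theta_T)=G(\tilde\theta_T)(\theta_T-\tilde\theta_T)+O_P(\sqrt K/T)$, so
\[
\sqrt T(\hat\theta_T-\theta_T)=\{\mathcal I+o_P(1)\}^{-1}\{A'Z+o_P(1)\}.
\]

\emph{The limit law.} Fix $u$ and $\omega>0$. Choose a fixed finite vector $a$, padded with zeros, such that $\mathcal J_u(f[a])\ge u'\mathcal Iu-\omega$. The identity
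\[
\mathcal J_u\Big(\frac{f+g}2\Big)=\frac{\mathcal J_u(f)+\mathcal J_u(g)}2+\frac{\sigma^2(f-g)}4
\]
and \eqref{var} give $\sigma^2(f[Au-a])\le2\omega+o(1)$. Therefore
\[
E_{\theta_T}\{(Au-a)'Z\}^2\le2\omega+o(1)+O(K^2T^{-1/4})=2\omega+o(1).
\]
Next, $a'Z\to_dN(0,\sigma^2(f[a]))$. Indeed, by truncation at a fixed lag, this reduces to the standard central limit theorem for bounded, row-wise stationary and uniformly geometrically mixing arrays. Finally, $\sigma^2(f[Au])=u'A'Gu-|Au|^2/K\to u'\mathcal Iu$. Letting $\omega\to0$ gives $u'A'Z\to_dN(0,u'\mathcal Iu)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem 4]
\emph{Step 1: a differential equation for the auxiliary model.} We use a dimension count of a kind familiar from work on superpositions of functions; compare Ostrowski (1920). Take $k=r+n+1$, and let $\Delta(y,w)$ be the denominator of $R_k$. For smooth $g$ and a multi-index $A$ with $|A|\le l$, the chain rule gives
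\[
\partial_y^A\{g(R_k)\}=\Delta^{-2l}\sum_{|E|\le l}(\partial^Eg)(R_k)\,N_{A,E}(y,w),
\]
where the $N_{A,E}$ are polynomials of degree at most $Cl$ in $w$. Require that $\sum_Ad_A(y)N_{A,E}(y,w)=0$ for all $E$ and $w$. This is a homogeneous linear system over the field of rational functions of $y$. It has at most $(l+1)^r(Cl+1)^n$ equations and $\binom{l+k}{k}$ unknowns. For large $l$ it has a nonzero solution, which we may take to be polynomial. Put
\[
D_1=\Big(\sum_Ad_A(y_1,\dots,y_k)\,\partial_y^A\Big)\partial_{y_{k+1}}.
\]
If $t\le k$, $q_t$ does not depend on $y_{k+1}$. If $t>k$, the operator in parentheses annihilates $q_t$ in the sense of distributions, as one sees by approximating $g$ uniformly on compact sets by polynomials. Scores are locally uniform limits of difference quotients of $q_t$. Hence $D_1$ annihilates every auxiliary score, at every date and every $b$, as a distribution on $(0,\infty)^{k+1}$.

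\emph{Step 2: the structural score does not solve it.} Put $\xi_i=e^{-v_i}/2$ and $s^2=\sigma_v^2/(1-\delta^2)$. The likelihood is proportional to
\[
Z(y)=E\exp\Big\{-\sum_{i=1}^T(v_i/2+y_i^2\xi_i)\Big\},
\]
where the expectation is over $v$. The derivative of $\log Z$ of order $A\ne0$ in the variables $y_i^2$ is $(-1)^{|A|}$ times the joint cumulant of order $A$ of the $\xi_i$ given $y$. At $y=0$, the conditional law of $v$ is Gaussian, with covariances $V_{ij}=s^2\delta^{|i-j|}$ and means
\begin{equation}\label{means}
\frac{\alpha}{1-\delta}-\frac12\sum_{j=1}^Ts^2\delta^{|i-j|}.
\end{equation}
Let $\tilde P$ be the stationary Gaussian law with the same covariances and with this sum extended to all $j\in\mathbb Z$. Under $\tilde P$, the vector $(\xi_1,\dots,\xi_{k+1})$ has moments $\mathsf m_A=\exp(m^\circ|A|+A'VA/2)$, where $m^\circ=\tilde E\log\xi_1$. Denote its cumulants by $\mathsf c_A$. Since $(m^\circ,s^2,\delta)$ is a smooth reparametrization of $\theta$, the polynomial $p_u(A)=u'\nabla_\theta\log\mathsf m_A$ is nonconstant. We claim that
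\begin{equation}\label{cum}
u'\nabla_\theta\mathsf c_A=\mathsf m_A\{p_u(A)+o(1)\}\quad\text{as }|A|\to\infty.
\end{equation}

Regard $A$ as $J=|A|$ labelled points placed on the sites. By the moment-cumulant formula, $\mathsf c_A/\mathsf m_A$ is the sum over partitions $\mathcal P$ of these points of
\[
(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\,\exp\Big\{-\sum_{\text{pairs separated by }\mathcal P}V_{ij}\Big\}.
\]
Suppose that $l\ge1$ points lie outside a largest block. Then at least $Jl/2$ pairs are separated, there are at most $J^{2l}$ such partitions, and $(|\mathcal P|-1)!\le J^l$. All $V_{ij}$ are positive, so the nontrivial partitions contribute at most $\sum_{l\ge1}(J^3e^{-\eta J})^l$. Differentiation in $\theta$ multiplies each term by $O(J^2)$. This proves \eqref{cum}.

Consider the formal power series in $y_1,\dots,y_{k+1}$
\[
F=\sum_BF_By^B:=\sum_{A\ne0}(-1)^{|A|}\,\frac{u'\nabla_\theta\mathsf c_A}{A!}\,y^{2A}.
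\]
Group the terms $y^{E'}\partial^E$ of $D_1$ according to $e=E-E'$. When all coordinates of $B$ are large, the coefficient of $y^B$ in $D_1F$ is a finite sum $\sum_eP_e(B+e)F_{B+e}$. The polynomials $P_e$ are combinations of falling factorials, which are linearly independent. So $P_{e_0}\ne0$ for some $e_0$.

Choose a vector $a$ of positive integers at which the leading forms of $p_u$ and of the nonzero $P_e$ do not vanish, and for which the numbers $e'Va$ are distinct. This is possible because $V$ is nonsingular. Take $B=2Na-e_0$. The only contributions come from those $e$ with $P_e\ne0$ for which $e-e_0$ has even coordinates. By \eqref{cum}, the absolute value of each contribution, divided by $\mathsf m_{Na}/(Na)!$, is asymptotic to a positive constant times a power of $N$ times $\exp\{N(e-e_0)'Va/2\}$. One term dominates, so the coefficient is nonzero for large $N$. Fix such a $B$, and set
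\[
D=\partial_y^BD_1,\qquad d^*=(DF)(0)\ne0.
\]
Let $D_t$ be $D$ shifted to the sites $t+1,\dots,t+k+1$. By stationarity, it annihilates all auxiliary scores.

\emph{Step 3: localization.} Take a smooth probability density $\chi$ with compact support in $(1,2)$. For $\omega>0$, $W>k+1$ and $W<t\le T-W$, put
\[
\chi_t=\prod_{|i-t|\le W}\chi(y_i/\omega),\qquad dP^\chi=\chi_t\,dP_\theta/E_\theta\chi_t.
\]
We claim that
\begin{equation}\label{loc}
\lim_{W\to\infty}\ \limsup_{\omega\to0}\ \sup_{T,t}\big|E^\chi[D_tu'S_{1:T}]-d^*\big|=0.
\end{equation}
Write the latent score as $\sum_{i\le T}U_i$, where $U_i$ is a quadratic polynomial in $(v_{i-1},v_i)$, or in $v_1$ if $i=1$. Let $\xi^A$ denote a monomial in $\xi_{t+1},\dots,\xi_{t+k+1}$, and let $y=(y_1,\dots,y_T)$. Then $D_tu'S_{1:T}$ is a fixed polynomial in $y_{t+1},\dots,y_{t+k+1}$ and in finitely many of the quantities
\begin{equation}\label{MN}
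E[\xi^A|y],\qquad\nabla_\theta E[\xi^A|y]=\sum_{i\le T}\Cov(\xi^A,U_i|y).
\end{equation}
This polynomial equals $d^*$ at the arguments $0$, $\mathsf m_A$, $\nabla_\theta\mathsf m_A$. It suffices to show that the quantities \eqref{MN} converge to $\mathsf m_A$ and $\nabla_\theta\mathsf m_A$ in every $L^p(P^\chi)$, in the iterated limit of \eqref{loc}. The law of $v$ given $y$ is the same under $P^\chi$ as under $P_\theta$.

(a) \emph{Moments.} Under $P^\chi$, the law of $v$ is its original law reweighted by
\[
\prod_{|i-t|\le W}e^{-v_i/2}\int\chi(z)e^{-\omega^2z^2\xi_i}dz.
\]
The factors $e^{-v_i/2}$ alone give a Gaussian law with covariances $V_{ij}$ and uniformly bounded means. The integrals are at most one and tend to one as $\omega\to0$. For $\omega$ small, depending only on $W$, the density with respect to this Gaussian law is thus at most two. All exponential moments of $v_i$ are then bounded, uniformly in $i$, $t$, $T$ and $W$.

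(b) \emph{Decay of covariances.} Given $y$, $v$ is a Markov chain. Its transition density from $v_i$ is proportional to $\exp\{-(z-\bar z)^2/(2\sigma_v^2)\}\ell_i(z)$, where $\bar z=\alpha+\delta v_i$ and $\ell_i(z)$ is the likelihood of $y_{i+1},\dots,y_T$ given $v_{i+1}=z$. Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem), so $\ell_i$ is log-concave. By monotone likelihood ratios, $z$ is stochastically increasing in $\bar z$, and $z-\bar z$ is stochastically decreasing in $\bar z$. Every quantile of the transition law is therefore $\delta$-Lipschitz in $v_i$.

Let $t'=t+k+1$. Given $y$, draw two independent copies $v,v'$ up to date $t'$, and continue both by quantile transforms of the same uniform variables. For $i>t'$,
\[
|v_i-v_i'|\le\delta^{i-t'}|v_{t'}-v'_{t'}|,\qquad\Cov(\xi^A,U_i|y)=E\big[\xi^A\{U_i(v)-U_i(v')\}\,\big|\,y\big].
\]
Since $U_i$ is quadratic, (a) and H\"older's inequality give
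\begin{equation}\label{decay}
\|\Cov(\xi^A,U_i|y)\|_{L^p(P^\chi)}\le C_p\,\delta^{|i-t|}.
\end{equation}
The autoregression is reversible, so the same argument applies to the left of $t$. The remaining finitely many $i$ are covered by (a).

(c) \emph{Local limits.} Let $Y$ be $\xi^A$, $U_{t+j}$ or their product, with $j$ fixed. Given $y$ and $v_{t\pm W}$, the latent variables inside the window form an autoregressive bridge reweighted by $\exp\{-\sum(v_i/2+y_i^2\xi_i)\}$. Under $P^\chi$ we have $y_i\le2\omega$ in the window. As $\omega\to0$, $E[Y|y,v_{t\pm W}]$ thus converges to the corresponding expectation with the weight $\exp\{-\sum v_i/2\}$, which is $\tilde E[Y|v_{t\pm W}]$.

As $W\to\infty$, the covariances of this Gaussian bridge near $t$ converge to $V_{ij}$. Its means there differ from those of $\tilde P$ by at most $C\delta^W(1+|v_{t-W}|+|v_{t+W}|)$. By (a), $E[Y|y,v_{t\pm W}]\to\tilde EY$ in probability and in every $L^p(P^\chi)$. The convergence is uniform in $t$ and $T$, because the law of this variable depends on neither. By Jensen's inequality, $E[Y|y]\to\tilde EY$ in the same sense.

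(d) \emph{Identification of the limit.} By (c) and \eqref{decay}, the quantities \eqref{MN} converge to $\mathsf m_A$ and $\sum_{i\in\mathbb Z}\Cov_{\tilde P}(\xi^A,U_i)$. To identify this sum, evaluate the identity in \eqref{MN} at $y=0$, and let $t$ and $T-t$ diverge. The means \eqref{means} near $t$ converge together with their gradients, so the left side tends to $\nabla_\theta\mathsf m_A$. The right side tends to the sum, since the coupling bound in (b) also applies at $y=0$. This proves \eqref{loc}.

Fix $W$ and $\omega$ so that the supremum in \eqref{loc} is below $|d^*|/2$.

\emph{Step 4: the variance bound.} Let $D_t^*$ be the formal adjoint of $D_t$, and put
\[
\phi_t=\prod_{|i-t|\le W}e^{-v_i/2-y_i^2\xi_i},\qquad\zeta_t=D_t^*(\chi_t\phi_t)/\phi_t.
\]
The variable $\zeta_t$ is a polynomial in the $\xi_i$ with bounded coefficients, so it has all moments. Given $v$ and all observations outside the window, the density of the observations inside it is proportional to $\phi_t$. Integration by parts shows that $\zeta_t$ has conditional mean zero, and that
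\[
E[\zeta_tX]=0,\qquad E[\zeta_t\,u'S_{1:T}]=E[\chi_t]\,E^\chi[D_tu'S_{1:T}].
\]
The first equality uses Step 1. Terms $\zeta_t$ with disjoint windows are uncorrelated, so $\zeta=\sum_{W<t\le T-W}\zeta_t$ has variance at most $CT$. On the other hand,
\[
|\Cov(\zeta,u'S_{1:T}-X)|\ge(T-2W)\,E[\chi_t]\,|d^*|/2.
\]
The Cauchy-Schwarz inequality gives $\Var(u'S_{1:T}-X)\ge\eta T$ for large $T$, with $\eta$ independent of $X$.

Finally, take $X=T\bar f_T$ with $f\in\mathcal G$. By Proposition 1, $u'\mathcal I(\theta)u-\mathcal J_u(f)\ge\eta$. Taking the supremum over $f$ gives $u'\{\mathcal I(\theta)-\mathcal I_{\mathcal G}(\theta)\}u>0$.
\end{proof}

\end{document}
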